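# Priority Mechanisms with Machine-Dependent Deterioration Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a scheduling game with deterioration, each job chooses a machine so as to finish early, and a job that starts later takes longer. Borenstein and Tamir showed that on identical machines with a common deterioration rate $a$, the policy SBPT (Shortest Basic Processing Time) keeps the makespan price of anarchy (PoA) below $2+a$. They left open the case in which machines deteriorate at different rates.

We study this case for priority mechanisms, in which every machine ranks jobs by an order fixed before the jobs are known. Job $i$ takes time $b_i+a_jt$ if it starts at time $t$ on machine $j$, where $0<a_j\le1$. We prove that, in the worst case over the rates, the best PoA on $m$ machines is $\Theta(m/\log^2m)$. If the rates are within a factor $\kappa$ of each other, it is $\Theta(\min\{m/\log^2m,\ \kappa/\log\kappa\})$, for $m,\kappa\ge8$. SBPT attains these bounds. The lower bounds use only two rates, which can be arbitrarily small. They also hold for priority mechanisms that insert delays depending on the job and its predecessors, provided that pure equilibria always exist.

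For job-dependent rates, we show that every priority mechanism without delays has PoA exponential in the number of jobs on any two machines of different speeds.

## 1 Introduction

When jobs belong to selfish agents, a system designer cannot dictate their assignment. The designer can, however, announce the order in which each machine will serve the jobs that select it. For fixed processing times this is a powerful tool. A suitable order brings every equilibrium within a constant factor of the optimal makespan on related machines [9], and within a factor $O(\log m)$ on $m$ unrelated machines [1].

Borenstein and Tamir [2] studied this tool for jobs whose lengths vary linearly with their starting times. On identical machines with a uniform positive deterioration rate $a$, they showed that an arbitrary priority list can be exponentially inefficient, whereas SBPT has price of anarchy at most $\frac{2m+am-1}{m+a}<2+a$. The first direction they propose for future work is to attach the rate to the machine. This models, for example, tools that are equally fast when new but wear at different rates.

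We show that the constant guarantee does not extend to this setting, whatever priority orders are used. The unavoidable loss is almost linear in $m$, even if all rates are arbitrarily close to zero and are known to the designer. We also show that SBPT is optimal up to a constant factor, in the worst case over rates in $(0,1]$.

### 1.1 Notations and Problem Statement

There are $m\ge2$ machines. Machine $j$ has a *deterioration rate* $a_j\in(0,1]$. A job is a pair consisting of a *basic processing time* $b_i>0$, also called its *size*, and an identifier in $\mathbb N$. If job $i$ starts on machine $j$ at time $t$, it takes time $b_i+a_jt$. It therefore completes at time $q_jt+b_i$, where $q_j=1+a_j$. The *load* of a machine is the completion time of its last job. We write

$$q=\max_j q_j\le2,\qquad \alpha_j=\ln q_j,\qquad v_j=\frac1{\alpha_j},\qquad V=\sum_jv_j,\qquad w_j=\frac{v_j}{V}.$$

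Note that $\alpha_j\le a_j\le q\alpha_j$ and $w_j\alpha_j=1/V$.

A *priority mechanism* gives each machine a linear order on all possible jobs. The orders may differ between machines and may depend on the entire rate vector. A finite set of jobs with distinct identifiers defines a game $G$. In a *profile* $\sigma$, every job selects a machine, and every machine processes its jobs in its priority order, from time $0$ and without idling. The cost of a job is its completion time, and $C_{\max}(\sigma)$ denotes the makespan. A profile is a pure *Nash equilibrium* (NE) if no job can lower its cost by switching machines.

In a *priority mechanism with delays*, a machine may also idle before a job. The idle time is any function of that job and of the set of higher-priority jobs on the machine. Such a mechanism is *stable* if each of its games has a NE. Mechanisms without delays are always stable (Theorem 2.1).

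As in [2], $OPT(G)$ is the smallest makespan of a profile under the given priority orders. We always compute it without delays. Let $OPT^*(G)\le OPT(G)$ be the optimum when the orders are free as well. Our lower bounds hold against $OPT$, and our upper bound holds against $OPT^*$.

**Definition 1.1.** For a fixed rate vector, the *price of anarchy* of a stable mechanism is the supremum of $C_{\max}(\sigma)/OPT(G)$ over all its games $G$ and all equilibria $\sigma$ of $G$.

The following facts follow by iterating the map $t\mapsto q_jt+b$.

**Observation 1.1.** Suppose that machine $j$ does not idle.

1. A job of size $b$ that is followed by $h$ jobs contributes $bq_j^h$ to the load. In particular, non-decreasing order of size minimizes the load.
2. If the load is $L$, then appending a job of size $b$ multiplies $a_jL+b$ by $q_j$.

### 1.2 Related Work

Linear deterioration on one machine was analyzed by Gupta and Gupta [8] and by Browne and Yechiali [3]. Observation 1.1 is standard in this literature, as is the pairing of positional coefficients with job sizes in Lemma 4.3; see [6]. Gkikas et al. [7] treat a uniform rate with release times on one machine. Yu et al. [13] study online scheduling on identical machines with job-dependent rates.

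Coordination mechanisms, including the use of delays, are due to Christodoulou, Koutsoupias and Nanavati [5]. Immorlica et al. [9] related the equilibria of ordering policies to greedy algorithms, a connection that we also use. Azar et al. [1] proved lower bounds for entire classes of ordering policies on unrelated machines. When a policy sees each job's processing times on all machines, they showed that the best PoA is $\Theta(\log m)$. Our mechanisms have this information too. Games with arbitrary machine-dependent lists were studied in [12].

Games with lengths proportional to the starting time appear in [4, 10]. The closest work is [2], described above. We know of no earlier PoA bound for machine-dependent rates. Our use of Ramsey's theorem to neutralize identifiers is a standard device; see, for example, [11].

### 1.3 Our Contributions

For $m,\kappa\ge8$, let

$$f(m,\kappa)=\min\left\{\frac{m}{\ln^2m},\ \frac{\kappa}{\ln\kappa}\right\}.$$

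The *spread* of a rate vector is $\max_ja_j/\min_ja_j$. Our main result is the following. The hidden constants are absolute.

**Theorem 1.2.** Let $m,\kappa\ge8$.

1. For every $\varepsilon\in(0,1]$ there is a rate vector in $(0,\varepsilon]^m$, with at most two distinct values and spread at most $\kappa$, for which every stable priority mechanism, with or without delays, has PoA $\Omega(f(m,\kappa))$.
2. For every rate vector in $(0,1]^m$ with spread at most $\kappa$, SBPT has PoA $O(f(m,\kappa))$.

Section 2 establishes equilibrium existence. Section 3 proves a lower bound for each rate vector, given by the ratio of a weighted geometric mean of the rates to their weighted harmonic mean. Part 1 follows by choosing the rates. The same bound applies to randomized online algorithms that receive the jobs in sorted order. That section also gives an exponential lower bound in the original model of [2], for two related machines with job-dependent rates. Section 4 proves part 2.

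## 2 Equilibrium Existence and Computation

The greedy construction for identical machines [2, 12] carries over after scaling the loads.

**Theorem 2.1.** Under a priority mechanism without delays, every game has a NE, which can be computed from the priority lists in polynomial time.

**Proof:** Start with empty machines, and let $L_j$ be the current load of machine $j$. Repeatedly choose a machine minimizing $q_jL_j$, and append its highest-priority unassigned job. Each machine receives its jobs in priority order.

Suppose that job $i$ is appended to machine $j$. Every job already on another machine $j'$ was preferred there to $i$. Hence a move to $j'$ in the final profile costs $i$ at least $q_{j'}L_{j'}+b_i\ge q_jL_j+b_i$, which is its present cost. ∎

## 3 Equilibrium Inefficiency

### 3.1 A Lower Bound for Every Rate Vector

Define

$$g=\prod_j a_j^{w_j},\qquad \Gamma=g\sum_j\frac{w_j}{a_j}.$$

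**Theorem 3.1.** For every rate vector in $(0,1]^m$, every stable priority mechanism, with or without delays, has PoA at least $\Gamma/q^2$.

**Proof Overview:** Suppose that the jobs are scheduled in blocks of rapidly growing size. If the current block is the last one, the loads $L_j$ should be equal. If larger jobs are still to come, the products $a_jL_j$ should be equal instead. Lemma 3.2 shows that a schedule whose makespan is good after every block suffers a small loss at each change of size, and that these losses accumulate. Lemma 3.3 shows that a mechanism with bounded PoA must serve such blocks in increasing order. The small jobs then ignore the large ones, so an equilibrium has to be good after every block.

**Lemma 3.2.** Let $0<C<\Gamma/q^2$. There are $z$ and $K_0$ such that, for every $K\ge K_0$, there is a job set with the following property. It consists of $z$ blocks, and the jobs of block $k$ have size $b_k=K^k$. For every random assignment of the jobs to the machines, some $k\le z$ satisfies

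$$\mathbb E\big[\max_j L_j^k\big]>C\cdot OPT^*_k .$$

Here $L_j^k$ is the load of machine $j$ when it processes its jobs from the first $k$ blocks in order of size without idling, and $OPT_k^*$ is the optimum for these blocks.

**Proof:** Fix $C'$ with $C<C'<\Gamma/q^2$, and put $\theta_j=g/(C'q^2a_j)$. Then $\sum_jw_j\theta_j>1$. We can therefore fix $\delta\in(0,1)$ such that

$$\eta:=\sum_jw_j\ln(1+\delta\theta_j)-\delta>0 .$$

Choose $z\ge2$ with $(z-1)\eta>\ln(C'q^2)$. For $1\le k\le z$, set

$$\Delta_k=(K-1)b_k,\qquad Y_k=\frac{\Delta_k}{\delta},\qquad T_k=\frac{q^2Y_k}{g}.$$

The ratios $Y_k/b_k$ and $T_k/b_k$ do not depend on $k$ and tend to infinity with $K$. Choose $K_0$ so that, for all $K\ge K_0$ and all $j,k$,

$$\frac{3b_k}{\delta}<\min\{Y_k,\ a_jT_k\},\qquad b_k\le(C'-C)a_jT_k. \tag{1}$$

*The potential.* Let $n_k$ be the number of jobs in block $k$, to be fixed below. For any assignment, define

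$$y_j^k=a_jL_j^k+b_k,\qquad \Phi_k=\sum_jw_j\ln y_j^k .$$

If machine $j$ receives $h$ jobs of block $k+1$, then $y_j^{k+1}=(y_j^k+\Delta_k)q_j^h$ by Observation 1.1. Since $w_j\ln q_j=1/V$ for every $j$,

$$\Phi_1=\ln b_1+\frac{n_1}{V},\qquad
\Phi_{k+1}=\Phi_k+\frac{n_{k+1}}V+\sum_jw_j\ln\Big(1+\frac{\Delta_k}{y_j^k}\Big). \tag{2}$$

Call the last sum the $k$-th *loss*. It is the only part of the increment that depends on the assignment.

*A reference assignment.* We define the numbers $n_k$ together with a reference assignment, whose quantities carry a bar. In block $k$, give machine $j$ the least number of jobs for which $\bar y_j^k\ge Y_k$. Let $n_k$ be the total number of jobs used.

Put $x_j^k=a_j\bar L_j^{k-1}+b_k$, where $\bar L_j^0=0$. We claim that

$$x_j^k\le\frac{3b_k}{\delta},\qquad Y_k\le\bar y_j^k<qY_k. \tag{3}$$

The first inequality implies the second, because $x_j^k<Y_k$ by (1) and each job multiplies the current value by $q_j\le q$. The first holds for $k=1$, as $x_j^1=b_1$. For $k>1$, induction gives $x_j^k<qY_{k-1}+\Delta_{k-1}\le3b_k/\delta$.

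By (3), $\ln Y_k\le\bar\Phi_k<\ln(qY_k)$, and every loss of the reference assignment is at most $\delta$.

*The optimum satisfies $OPT_k^*\le T_k$.* Follow the reference assignment for the first $k-1$ blocks. Let $h_j$ be the largest integer with $x_j^kq_j^{h_j}\le a_jT_k$. By (1) and (3), $h_j\ge0$. Machine $j$ can take $h_j$ jobs of block $k$ and finish by time $T_k$. By the maximality of $h_j$,

$$\sum_jw_j\ln x_j^k+\frac{\sum_jh_j}{V}
>\sum_jw_j\ln\frac{a_jT_k}{q}
=\ln(qY_k)
>\bar\Phi_k
=\sum_jw_j\ln x_j^k+\frac{n_k}{V}.$$

Thus $\sum_jh_j>n_k$, and the whole block fits.

*Accumulating the losses.* Suppose that a random assignment satisfies $\mathbb E[\max_jL_j^k]\le CT_k$ for all $k$. By (1),

$$\mathbb E[y_j^k]\le C'a_jT_k=Y_k/\theta_j .$$

The function $y\mapsto\ln(1+\Delta_k/y)$ is convex and decreasing. By Jensen's inequality, every expected loss is at least $\sum_jw_j\ln(1+\delta\theta_j)=\delta+\eta$. Comparing with the reference assignment in (2) gives

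$$\mathbb E[\Phi_z]\ge\bar\Phi_z+(z-1)\eta>\ln(C'q^2Y_z).$$

On the other hand, concavity of the logarithm gives

$$\mathbb E[\Phi_z]\le\sum_jw_j\ln(C'a_jT_z)=\ln(C'q^2Y_z),$$

a contradiction. ∎

Let $b<B$ be two sizes. An infinite set $I$ of identifiers is *homogeneous* for $b,B$ if, on each machine, the comparison of $(b,i)$ with $(B,i')$ has the same outcome for all $i<i'$ in $I$. Whenever we build a game from $I$, larger jobs receive larger identifiers. Each machine then serves either all jobs of size $b$ before all jobs of size $B$, or the reverse.

**Lemma 3.3.** Consider a stable priority mechanism, possibly with delays, whose PoA is at most $C$. There is a constant $K_1$, depending only on $C$ and the rates, with the following property. If $B/b\ge K_1$ and $I$ is homogeneous for $b,B$, then in games built from $I$ every machine serves size $b$ before size $B$.

**Proof:** Measure time so that $b=1$, and call the two sizes *small* and *large*. All constants in this proof depend only on $C$ and the rates. Let $J$ be the set of machines that serve large jobs first, and suppose that $J\neq\emptyset$. We show that $B=O(1)$.

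By Observation 1.1, $h$ unit jobs processed from time $0$ on machine $j$ take time $(q_j^h-1)/a_j$. Delays and additional jobs can only postpone them. Hence machine $j$ completes at most $v_j\ln(2T)$ unit jobs by time $T\ge1$. If none of them starts before time $B\le T$, it completes at most $v_j\ln(T/B)$.

*Step 1: a constant number of large jobs occupies every machine in $J$.* A set of $n$ unit jobs can be scheduled with makespan $O(e^{n/V})$, by giving machine $j$ at most $\lceil nw_j\rceil$ of them. If machine $j$ is unused, the makespan is at least $\frac12e^{n/(V-v_j)}$. For large jobs, both bounds are multiplied by $B$.

Since the PoA is at most $C$, there are constants $n_0$ and $D$ such that every NE of a game with $n_0$ large jobs uses all machines and has makespan at most $DB$. Such a NE exists by stability. Hence, for each machine $j$, any $n_0$ large jobs include one that finishes by time $DB$ when it is first on $j$. Call such a job *quick on $j$*.

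Now take any game with $n'=n_0+\lceil mD\rceil$ large jobs and any number of small jobs. More than $mD$ of its large jobs are quick on $j$. Suppose that some $j\in J$ has no large job in a NE. Each quick job could then move to $j$ and be first, so all of them finish by time $DB$. This is impossible, since each takes time at least $B$. Thus, in every NE, every machine in $J$ begins with a large job.

*Step 2: this is inefficient.* Fix $j_1\in J$ and a machine $j_0\ne j_1$. Consider the following profile, which also defines the job set. All $n'$ large jobs go to $j_0$. Every machine $j$ receives $\lceil v_j\ln B\rceil$ small jobs, except that $j_0$ receives none if $j_0\in J$.

Without delays, the small jobs on machine $j$ finish by time $2B/a_j$. They are followed by at most $n'$ large jobs. Hence $OPT=O(B)$.

Let $T$ be the makespan of a NE of this game, and let $N$ be the number of small jobs. By Step 1,

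$$\big(V-v_{j_0}\mathbf 1[j_0\in J]\big)\ln B\ \le\ N\ \le\ V\ln(2T)-\sum_{j\in J}v_j\ln B .$$

It follows that $2T\ge B^{1+w_{j_1}}$. Since $T\le C\cdot OPT=O(B)$, we conclude that $B=O(1)$. ∎

**Proof of Theorem 3.1:** Suppose that the PoA is at most $C<\Gamma/q^2$. Take $K\ge\max\{K_0,K_1\}$ and the job set of Lemma 3.2.

Color each pair $i<i'$ of identifiers by the outcomes of the comparisons of $(b_k,i)$ with $(b_l,i')$, over all machines and all $k<l\le z$. There are finitely many colors. By Ramsey's theorem, some infinite set $I$ has all its pairs in one color. Build the game from $I$. By Lemma 3.3, every machine serves the blocks in increasing order.

Let $\sigma$ be a NE, and let $G_k$ be the game formed by the first $k$ blocks. The cost of a job, before or after a deviation, depends only on the job and its predecessors. Therefore the restriction of $\sigma$ to $G_k$ is a NE of $G_k$. Its makespan is at least $\max_jL_j^k$, since delays can only increase loads. Also, $OPT(G_k)=OPT_k^*$ by Observation 1.1. Hence $\max_jL_j^k\le C\cdot OPT_k^*$ for every $k$, contradicting Lemma 3.2. ∎

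### 3.2 Games with Two Deterioration Rates

Since $\alpha_j\le a_j\le q\alpha_j$, Theorem 3.1 implies

$$PoA\ \ge\ \frac1{q^3}\cdot\frac{\sum_jw_jv_j}{\prod_jv_j^{w_j}}
\ =\ \frac1{q^3}\Big(\sum_jw_j^2\Big)\prod_jw_j^{-w_j}. \tag{4}$$

Apart from the factor $q^{-3}$, this is the exponential of the gap between the Shannon entropy and the collision entropy of $w$. Every positive probability vector $w$ arises from arbitrarily small rates: take $a_j=e^{c/w_j}-1$ with $c>0$ small.

**Example 3.1.** Let $m\ge8$ and $\omega=2/\ln m$. Give one machine weight $\omega$, and divide the remaining weight equally. The other weights are at most $1/m$, so the product in (4) is at least $m^{1-\omega}=m/e^2$. Therefore

$$PoA\ \ge\ \frac{4}{e^2q^3}\cdot\frac{m}{\ln^2m}.$$

Thus a single machine that deteriorates more slowly than the rest already forces an almost linear PoA.

**Proof of Theorem 1.2, part 1:** Let $R=\min\{\kappa/2,\ m/\ln m\}$. If $R<8$, then $f(m,\kappa)<8$ and the bound $PoA\ge1$ suffices.

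Otherwise let $h=\lfloor m/(R\ln R)\rfloor$, so that $1\le h<m$. Let $h$ machines have $v_j=Rv$ and the others $v_j=v$, where $v$ is large enough that all rates are at most $\varepsilon$. The spread is at most $qR\le\kappa$.

The first $h$ machines have total weight $\omega=hR/(hR+m-h)$. The numerator lies between $m/(2\ln R)$ and $m/\ln R$, and the denominator lies between $m$ and $2m$. Hence $1/(4\ln R)\le\omega\le1/\ln R$. By (4),

$$PoA\ \ge\ \frac{\omega R+1-\omega}{8R^{\omega}}\ \ge\ \frac{R}{32e\ln R}\ \ge\ \frac{f(m,\kappa)}{64e}.\qquad ∎$$

**Remark 3.2.** Suppose that jobs arrive online in non-decreasing order of size, and each must be appended irrevocably to a machine. The input may end after any block. By Lemma 3.2, every randomized algorithm has competitive ratio at least $\Gamma/q^2$ against an oblivious adversary, and hence $\Omega(f(m,\kappa))$ for the rates above. Placing each job where it finishes first produces a NE of SBPT, so Theorem 4.1 gives a matching upper bound for such inputs.

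### 3.3 Games on Two Related Machines

In this subsection only, we return to the model of [2]. The rate $a_i$ belongs to the job, and a job that starts at time $t$ on a machine of speed $s_j$ takes time $(b_i+a_it)/s_j$. A priority mechanism now orders triples consisting of a size, a rate and an identifier. With two machines and positive rates, a NE exists for all priority lists [2, Theorem 2.2]. Any difference in speed can nevertheless make all equilibria very inefficient.

**Theorem 3.4.** Fix speeds $s_1>s_2>0$ and rates $0<a<a'$. For every priority mechanism without delays and every sufficiently large $n$, there is a game with at most $n$ jobs, each of rate $a$ or $a'$, in which every NE has makespan at least $2^{\Omega(n)}\cdot OPT$. The hidden constant depends only on $s_1,s_2,a,a'$.

The proof is given in the appendix.

## 4 An Asymptotically Optimal Priority Mechanism

Under SBPT, all machines order the jobs by non-decreasing size and break ties by identifier.

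**Theorem 4.1.** Let the rates lie in $(0,1]$ and have spread at most $\kappa$. For every $\Lambda>1$, every NE $\sigma$ of SBPT satisfies

$$\frac{C_{\max}(\sigma)}{OPT^*}\ \le\ 5+32\left(\Lambda+\min\left\{\frac{4m}{\ln^2\Lambda},\ \frac{\kappa}{2\ln\Lambda}\right\}\right).$$

Taking $\Lambda=\sqrt m$ gives $O(m/\ln^2m)$, and taking $\Lambda=\sqrt\kappa$ gives $O(\kappa/\ln\kappa)$. This proves part 2 of Theorem 1.2.

**Proof Overview:** For a uniform rate, the analysis in [2] shows that equilibria minimize the total load. We use a different comparison. Lemma 4.2 bounds the equilibrium makespan from above by a weighted sum of the job sizes, where the weights depend on a freely chosen path of probability vectors. Lemma 4.3 bounds the optimum from below by another weighted sum. We then choose the path so that the two sets of weights can be compared pointwise.

Number the jobs in priority order, so that $b_1\le\dots\le b_n$. The following non-increasing function lists the sizes from the largest down:

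$$\beta(r)=\begin{cases}b_n&r<0,\\ b_{n-\lfloor r\rfloor}&0\le r<n,\\ 0&r\ge n.\end{cases}$$

We write $\|\cdot\|$ for the Euclidean norm and $y^+$ for $\max\{y,0\}$.

**Lemma 4.2.** Let $x(r)$, $r\ge0$, be a piecewise continuous path of probability vectors on the machines, and let $\gamma(r)=\sum_j\alpha_jx_j(r)^2$. Every NE $\sigma$ of SBPT satisfies

$$C_{\max}(\sigma)\le5b_n+4\int_0^\infty\beta(r)\,\|x(r)\|^2\exp\Big(\int_0^r\gamma\Big)\,dr .$$

**Proof:** Let $L_j^{(i)}$ be the load that jobs $1,\dots,i-1$ put on machine $j$, and let $E_i=\min_jq_jL_j^{(i)}$. Since $\sigma$ is a NE, job $i$ uses a machine attaining this minimum and completes at time $E_i+b_i$. The sequence $E_i$ is non-decreasing, so $C_{\max}(\sigma)=E_n+b_n$. We may assume that $E_n>0$.

If job $i<n$ uses machine $j$, associate with it the interval $[E_i,\ q_j(E_i+b_i))$. This is its processing interval, stretched by the factor $q_j$. The intervals on machine $j$ partition $[0,q_jL_j^{(n)})$, which contains $[0,E_n)$.

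During its interval, let job $i$ make *progress* at rate $1/(\alpha_jt+c_jb_i)$, where $c_j=\alpha_jq_j/a_j\le2$. Since $\alpha_jq_j+c_j=q_jc_j$, its total progress is

$$\frac1{\alpha_j}\ln\frac{\alpha_jq_j(E_i+b_i)+c_jb_i}{\alpha_jE_i+c_jb_i}=1 .$$

Let $r(t)$ be the total progress made during $[t,E_n]$, minus $m$. For $0\le t<E_n$, let $i$ be the largest index with $E_i\le t$. Only the $m$ jobs whose intervals contain $t$, and the jobs $i+1,\dots,n-1$, make progress after $t$. Hence $r(t)\le n-i$. Each of the $m$ active jobs therefore has size at most $b_i=\beta(n-i)\le\beta(r(t))$. Except at finitely many points, we obtain

$$-r'(t)\ge\sum_j\frac1{\alpha_jt+2\beta(r(t))}.$$

The function $r(t)$ is continuous, piecewise smooth and strictly decreasing. Let $t(r)$ be its inverse. It decreases from $E_n$ to $0$ on an interval whose left endpoint is $-m$.

Extend the path $x$ to $[-m,0)$ by the uniform vector, and extend $\gamma$ accordingly. For positive numbers $d_j$, the Cauchy–Schwarz inequality gives $(\sum_j1/d_j)^{-1}\le\sum_jx_j^2d_j$. Consequently,

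$$-t'(r)\le\gamma(r)\,t(r)+2\beta(r)\|x(r)\|^2 .$$

Multiplying by $\exp(\int_{-m}^r\gamma)$ and integrating yields

$$E_n\le2\int_{-m}^\infty\beta(r)\|x(r)\|^2\exp\Big(\int_{-m}^r\gamma\Big)\,dr .$$

On $[-m,0)$ we have $\|x\|^2=1/m$ and $\gamma\le(\ln2)/m$. This interval contributes at most $4b_n$ to the right-hand side, and $\exp(\int_{-m}^0\gamma)\le2$. The lemma follows. ∎

We next single out the machines that deteriorate most slowly. Order the machines so that $v_1\ge\dots\ge v_m$. Let $k=\lfloor m/\Lambda\rfloor<m$ and $\ell=\ln\Lambda$. Split each $v_j$ as

$$v_j'=\min\{v_j,v_{k+1}\},\qquad v_j''=v_j-v_j',$$

and let $V'$ and $V''$ be the corresponding sums. Note that $v_j''=0$ for $j>k$. The function

$$\psi(u)=V'u+V''(u-\ell)^+$$

is an increasing bijection of $[0,\infty)$. Let $u(r)$ be its inverse.

**Lemma 4.3.** $\displaystyle\int_0^\infty\beta(r)e^{u(r)}\,dr\le4m\cdot OPT^*$.

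**Proof:** Let $\lambda_j=\Lambda$ for $j\le k$ and $\lambda_j=1$ otherwise. The loads $L_j^*$ of an optimal schedule satisfy $\sum_j\lambda_jL_j^*\le2m\cdot OPT^*$. By Observation 1.1, a job that is followed by $h$ jobs on machine $j$ appears in this sum with coefficient $\lambda_jq_j^h$.

Let $\mu_1\le\mu_2\le\cdots$ be the coefficients of all pairs $(j,h)$ with $h\ge0$. Since $q_j\le2$, machine $j$ has at most $v_j(\ln(2\mu/\lambda_j))^+$ coefficients that do not exceed $\mu$. For $\mu\ge1$, the sum of these bounds is at most $\psi(\ln(2\mu))$. Hence $i\le\psi(\ln(2\mu_i))$, that is, $\mu_i\ge\frac12e^{u(i)}$.

Different jobs use different pairs $(j,h)$. By the rearrangement inequality,

$$2m\cdot OPT^*\ \ge\ \sum_{i=1}^nb_{n-i+1}\,\mu_i\ \ge\ \frac12\int_0^n\beta(r)e^{u(r)}\,dr.\qquad ∎$$

**Proof of Theorem 4.1:** Let

$$Z=\Lambda+\min\{4m/\ell^2,\ \kappa/(2\ell)\}.$$

We construct a path $x$ such that, for all $r\ge0$,

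$$\|x(r)\|^2\exp\Big(\int_0^r\gamma\Big)\le\frac{2Z}{m}\,e^{u(r)}. \tag{5}$$

Since $b_n\le OPT^*$, Lemmas 4.2 and 4.3 then give $C_{\max}(\sigma)\le(5+32Z)\,OPT^*$, as required.

Let $p'=v'/V'$. Its $k+1$ largest entries are equal, so

$$\|p'\|^2\le\max_jp_j'\le\frac1{k+1}\le\frac{\Lambda}{m}.$$

If $V''=0$, take $x=p'$ throughout. Then $\gamma=1/V$ and $u(r)=r/V$, so (5) holds.

Otherwise let $p''=v''/V''$ and $\omega=V''/V\in(0,1)$. Writing $u=u(r)$, define

$$x=(1-\xi)p'+\xi p'',\qquad\text{where}\quad \xi=\frac{2\omega}{2+\omega(\ell-u)^+}.$$

Thus $\xi$ increases from $\xi_0=2\omega/(2+\omega\ell)$ to $\omega$, and $d\xi/du=\xi^2/2$ for $u<\ell$.

By the Cauchy–Schwarz inequality, $(Av_j'+Bv_j'')^2\le v_j(A^2v_j'+B^2v_j'')$ for all real $A,B$. Taking $A=(1-\xi)/V'$ and $B=\xi/V''$ gives

$$\gamma=\sum_j\frac{x_j^2}{v_j}\le\frac{(1-\xi)^2}{V'}+\frac{\xi^2}{V''}.$$

For $u<\ell$ we have $dr=V'\,du$ and $\xi\le\omega$, so

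$$\gamma\,dr\le\Big(1-2\xi+\frac{\xi^2}{\omega}\Big)du\le(1-\xi)\,du=du-2\,\frac{d\xi}{\xi}.$$

For $u>\ell$ we have $\xi=\omega$, $\gamma\le1/V$ and $dr=V\,du$, so $\gamma\,dr\le du$. Integrating gives $\exp(\int_0^r\gamma)\le e^u(\xi_0/\xi)^2$ for all $r\ge0$.

Since $\|x\|^2\le2\|p'\|^2+2\xi^2\|p''\|^2$ and $\xi_0\le\xi$, we obtain

$$\|x\|^2\exp\Big(\int_0^r\gamma\Big)\le2e^u\Big(\frac\Lambda m+\xi_0^2\|p''\|^2\Big).$$

It remains to bound $\xi_0^2\|p''\|^2$ in two ways. First, $\xi_0\le2/\ell$ and $\|p''\|^2\le1$, so it is at most $4/\ell^2$.

Second, $(2+\omega\ell)^2\ge8\omega\ell$ gives $\xi_0^2\le\omega/(2\ell)$. Because $\ln(1+a)/a$ is decreasing, $v_1\le\kappa v_m\le\kappa V/m$. Hence $\|p''\|^2\le v_1/V''\le\kappa/(\omega m)$, and the product is at most $\kappa/(2m\ell)$. These two bounds prove (5). ∎

## 5 Conclusions and Directions for Future Work

The constant guarantee for SBPT in [2] depends on the machines deteriorating at comparable rates. For rates in $(0,1]$ with spread at most $\kappa$, the best worst-case PoA of a priority mechanism is $\Theta(\min\{m/\log^2m,\ \kappa/\log\kappa\})$. Knowledge of the rates, machine-dependent orders and delays of the kind considered here improve on SBPT by at most a constant factor in this worst case.

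Several questions remain. Our lower bound uses the fact that a job is unaffected by jobs of lower priority. It does not cover mechanisms that choose the order or the delays from the whole set of jobs on a machine, and it would be interesting to know whether these can achieve a polylogarithmic PoA. Our bounds match in the worst case over rate vectors, but we have not determined the best PoA for each individual vector. Rates larger than $1$ and machine-dependent negative deterioration are also left open.

## Appendix A: Missing Proofs

**Proof of Theorem 3.4:** Put $x_j=\ln(1+a/s_j)$ and $y_j=\ln(1+a'/s_j)$. Clearly $y_1<y_2$. We also have

$$x_1y_2<x_2y_1. \tag{6}$$

To see this, note that the derivative of $\ln\ln(1+u)$ with respect to $\ln u$ is $u/((1+u)\ln(1+u))$. It is strictly decreasing, because $(1+u)\ln(1+u)$ is strictly convex and vanishes at $0$. Hence $\ln(1+az)/\ln(1+a'z)$ is strictly increasing in $z>0$, which gives (6).

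Let $\tau$ be large, and let $K=e^{\varepsilon\tau}$ for a constant $\varepsilon>0$ fixed below. An $X$-job has processing-time function $a(K+t)$, and a $Y$-job has function $a'(1+t)$. On machine $j$ with load $t$, a $Y$-job multiplies $t+1$ by $e^{y_j}$. An $X$-job multiplies $t+K$ by $e^{x_j}$, and so multiplies $t+1$ by at least that factor.

By Ramsey's theorem, as in the proof of Theorem 3.1, we may choose the identifiers so that machine 1 always serves $X$-jobs first or always serves $Y$-jobs first. In each case, let $T$ be the makespan of an arbitrary NE of the game described.

*Case 1: machine 1 serves $X$-jobs first.* Take one $X$-job and $\lfloor\varepsilon\tau/y_1\rfloor$ $Y$-jobs. Placing the $X$-job on machine 2 and the $Y$-jobs on machine 1 shows that $OPT=O(e^{\varepsilon\tau})$.

In a NE, the $X$-job is first on machine 1 and finishes at time $aK/s_1$. Counting the $Y$-jobs on the two machines gives

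$$\frac{\varepsilon\tau}{y_1}\le\frac{\ln(T+1)-\varepsilon\tau}{y_1}+\frac{\ln(T+1)}{y_2}+O(1).$$

Therefore $\ln(T+1)\ge\frac{2y_2}{y_1+y_2}\,\varepsilon\tau-O(1)$. Since $y_2>y_1$, we get $T/OPT=e^{\Omega(\tau)}$.

*Case 2: machine 1 serves $Y$-jobs first.* Take $\lfloor\tau/x_1\rfloor$ $X$-jobs and $\lfloor\tau/y_2\rfloor$ $Y$-jobs. Placing the $X$-jobs on machine 1 and the $Y$-jobs on machine 2 shows that $OPT\le e^{(1+\varepsilon)\tau}$.

In a NE, let $h$ be the number of $Y$-jobs on machine 1, and let $h'$ be the number of $X$-jobs on machine 2. If machine 2 has a $Y$-job, the last one finishes at a time $C$ with $\ln(C+1)\ge\tau-(h+1)y_2$. After moving to machine 1, it would finish at a time $C'$ with $\ln(C'+1)\le(h+1)y_1$. Hence

$$h+1\ge\frac{\tau}{y_1+y_2}.$$

This also holds if machine 2 has no $Y$-job.

Let $D=\ln(T+1)-\tau$. The loads of the two machines give

$$D\ge hy_1-h'x_1-O(1),\qquad D\ge h'x_2-hy_2-O(1).$$

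Eliminating $h'$ yields $(x_1+x_2)D\ge h(x_2y_1-x_1y_2)-O(1)$. By (6), $D\ge c\tau-O(1)$ for a constant $c>0$ that does not depend on $\varepsilon$. With $\varepsilon=c/2$, we again get $T/OPT=e^{\Omega(\tau)}$.

Both games have $O(\tau)$ jobs. Taking $\tau$ to be a sufficiently small constant multiple of $n$ completes the proof. ∎
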